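# Robust Fairness Forces Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how a classifier can remain fair on a convex set of reweightings of its training data. The groups' acceptance rates could stay constant, or they could rise and fall together. We show that the second possibility disappears as soon as the group proportions can change. If the gap never exceeds $\varepsilon$ and the log-odds of two groups vary by $L$, then every rate is constant up to $O(\varepsilon\coth(L/4))$, and this order is optimal. Our main theorem extends this rigidity to signed sums of $p$ rates, where many terms can cancel. If every pair of log-odds varies by at least $\tau\le 1$, no term can move more than $\exp(O(\tau^{-1}\log^3p))$ times as much as the sum. This holds on every convex set, and the exponent is optimal up to logarithmic factors. As an application, we approximate the worst-case unfairness within a factor $1-\gamma$, using a number of linear programs that does not depend on the sample size, the group masses or the size of the gap. We also show that this number is optimal among such bounds.

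## 1 Introduction

A classifier used for lending or hiring will meet populations that differ from its training sample. Mandal, Deng, Jana, Wing and Hsu (2020) therefore require demographic parity (DP) or equalized odds (EO) on a whole set $\mathcal W$ of reweightings of the sample. They search for the most unfair reweighting by guessing the group marginals and solving one linear program (LP) per guess.

Their constraint only compares groups within a single reweighting. If $\mathcal W$ can reweight each group separately, as the full simplex can, the constraint clearly keeps all rates nearly constant. Many natural sets, however, tie the groups together. An example is the set of mixtures of several cities or years. Can a robustly fair classifier then accept more people in good years than in bad ones?

Suppose a classifier accepts 20% of each of two groups in one city, and 80% of each in another. If the cities have the same demographics, it is exactly fair on every mixture of them. Now let the first group form a third of the first city and two thirds of the second. On the equal mixture, the acceptance rates become 60% and 40%. We show that this instance of Simpson's paradox reflects a general obstruction, which persists when the fairness criterion averages over many strata.

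**Contributions:**

- We show that robust DP or EO on a convex set with varying group proportions makes the rates themselves nearly invariant (Theorem 1).
- We prove the same for any signed sum of $p$ rates (Theorem 2). For fixed separation, the constant is quasi-polynomial in $p$, whereas a direct polynomial argument gives $p^{O(p)}$. Theorem 3 shows that its logarithm is optimal up to logarithmic factors.
- We use rigidity to maximize a sum of $p$ linear ratios of arbitrary signs to within $\gamma$ times its range, with $O_p(\gamma^{-(p-1)})$ LPs (Theorem 4). This gives a multiplicative audit of robust DP and EO. Theorem 5 is a matching lower bound.

**Related Work:** Invariance is a known *sufficient* condition for fairness to transfer (Singh et al., 2021; Asiaee and Aryan, 2026), and Chen et al. (2022) bound the unfairness caused by a bounded shift. Converses are known for particular families. Lechner et al. (2021) prove impossibility results when the marginal distribution is arbitrary. Taturyan et al. (2026) identify DP with invariance of the overall acceptance rate when only the group proportions change. Kichutkin and Marx (2026) characterize the shifts that preserve causal fairness of linear predictors. We need no model of the shift beyond convexity and varying proportions.

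Pooling strata is known to be safe when group proportions agree (Good and Mittal, 1987), and the issue recurs in federated fairness (Hamman and Dutta, 2024). Our Lemma 1 is an elementary relative of Cornfield's inequalities (Ding and VanderWeele, 2014). In one variable, bounding part of a rational function by the whole is classical (Gonchar and Grigoryan, 1976; Borwein and Erdélyi, 1995). For arbitrary dimension we combine three existing ideas: the Gumbel representation of the logit model (McFadden, 1974), deconvolution of mixtures (see Nguyen, 2013), and the halving argument of Wigderson and Yehudayoff (2012) for population recovery.

Exact optimization of a sum of two linear ratios is NP-hard (Matsui, 1996). The approximation schemes of Depetrini and Locatelli (2011) and Mittal and Schulz (2013) require positive terms, so for a difference of rates they give only additive error. Branch-and-bound methods (e.g., Jiao and Shang, 2025) and the best response of Mandal et al. also have additive guarantees. To give a multiplicative guarantee, their bounds must grow as the gap shrinks. Error relative to the range is the criterion used by Vavasis (1992) for quadratic programming.

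## 2 Problem and Definitions

There are $n$ training points, with protected attributes $a_k\in\mathcal A$ and labels $y_k\in\{0,1\}$. A possibly randomized classifier $h$ accepts point $k$ with probability $h_k$. Let $\mathcal W$ be a nonempty compact convex subset of the probability simplex in $\mathbb R^n$. We write $\ell(h,w)$ for the weighted 0–1 loss, and $\operatorname{osc}g=\max_{\mathcal W}g-\min_{\mathcal W}g$.

A *ratio* is a function $R=N/D$, where $N$ and $D$ are linear forms and $D>0$ on $\mathcal W$. It is unchanged when $w$ is rescaled. The main example is the acceptance rate of a cell $I\subseteq[n]$,
$$R_I(w)=\frac{\sum_{k\in I}w_kh_k}{\sum_{k\in I}w_k}.$$
Taking the cells to be groups, or group–label pairs, gives the gaps of Mandal et al.:
$$\delta^w_{DP}(h)=\max_{a,a'}\,(R_a-R_{a'}),\qquad \delta^w_{EO}(h)=\frac12\sum_{y\in\{0,1\}}\max_{a,a'}\,(R_{a,y}-R_{a',y}).$$
For a distribution over deterministic classifiers, these gaps are at most the expected gaps. Our rigidity results therefore cover that notion of fairness too.

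We study sums $f=R_1+\dots+R_p$ of ratios $R_i=N_i/D_i$, where the numerators absorb signs and coefficients. Examples are the average odds difference (Bellamy et al., 2018) and any fixed-weight average of disparities across strata.

**Definition 1.** The *spread* of two ratios is $\rho_{ij}=\operatorname{osc}\log(D_i/D_j)$. A sum is *$\tau$-separated* if $\rho_{ij}\ge\tau$ for all $i\ne j$.

The spread obeys the triangle inequality. It vanishes exactly when the two cells keep the same relative size throughout $\mathcal W$.

**Definition 2.** A *query* maximizes $N/D$ over $\mathcal W$ subject to finitely many extra linear inequalities. Here $N$ is any linear form, and $D$ is some $D_i$ or the total weight. The answer is a maximizer or a report of infeasibility.

When $\mathcal W$ is a polytope, normalizing $D=1$ turns a query into one LP (Charnes and Cooper, 1962).

## 3 Rigidity

We first treat parity between groups, and then general sums. Omitted proofs are in the appendix.

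### 3.1 Parity Between Groups

The basic estimate compares two reweightings through one mixture of them.

**Lemma 1.** Let $\theta=\log(D_1/D_2)$. For all $u,v\in\mathcal W$,
$$|R_1(u)-R_1(v)|\,\tanh\frac{|\theta(u)-\theta(v)|}{4}\le\operatorname{osc}(R_1-R_2).$$

The lemma says nothing when $u$ and $v$ have the same group proportions. It is nevertheless enough that the proportions change somewhere in $\mathcal W$.

**Theorem 1.** Suppose that $|R_i-R_j|\le\varepsilon$ on $\mathcal W$ for all $i,j$, and that $L=\max_{i,j}\rho_{ij}>0$. Then the values $R_i(w)$, over all $i$ and all $w\in\mathcal W$, lie in one interval of length
$$11\,\varepsilon\coth(L/4).$$
For no $L>0$ can $11$ be replaced by a number below $2$.

Both hypotheses on $\mathcal W$ are needed. In the two-city example, the rates move freely if the demographics agree, or if mixtures are left out of $\mathcal W$.

The theorem has opposite consequences for accuracy under DP and EO. Let $\bar y(w)=\sum_kw_ky_k$ be the base rate.

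**Corollary 1.**

1. If $\delta^w_{DP}(h)\le\varepsilon$ on $\mathcal W$ and some two groups have spread at least $L>0$, then $\max_w\ell(h,w)\ge\frac12\big(\operatorname{osc}\bar y-11\varepsilon\coth(L/4)\big)$.
2. If $\delta^w_{EO}(h)\le\varepsilon$ on $\mathcal W$ and, within each label, some two groups have spread at least $L>0$, then $|\ell(h,w)-\ell(h,w')|\le22\varepsilon\coth(L/4)$ for all $w,w'\in\mathcal W$ with the same base rate.

*Proof.* The overall acceptance rate is an average of the group rates, so it lies in the interval of Theorem 1. The loss is at least its distance from $\bar y(w)$, which proves the first part. For the second, apply Theorem 1 within each label with gap $2\varepsilon$. This bounds the oscillation of the overall false positive and false negative rates. The loss is their average with weights $1-\bar y$ and $\bar y$. ∎

Thus robust DP cannot follow a moving base rate, while robust EO by itself makes accuracy stable at a fixed base rate.

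### 3.2 Sums of Many Rates

A criterion that averages over strata constrains only a sum, and its terms may offset each other. Let $\Gamma(p,\tau)$ be the least constant such that
$$\max_i\operatorname{osc}R_i\le\Gamma(p,\tau)\operatorname{osc}f$$
for every $n$, every $\mathcal W$, and every $\tau$-separated sum $f$ of at most $p$ ratios.

**Theorem 2.** For $p\ge2$ and $0<\tau\le1$,
$$\Gamma(p,\tau)\le\min\left\{p\Big(\frac{8p}{\tau}\Big)^{p-1},\ \ 2\exp\Big(\frac{32\lceil\log_22p\rceil^3}{\tau}\Big)\right\}.$$

The second bound is the main one. On the mixtures of a few reweightings, a suitable finite difference of $f$ is a sum of $p$ point sources blurred by a known density. We undo the blur at low frequencies. We then show that mixtures of only $O(\log p)$ reweightings suffice to tell the sources apart, whatever the dimension of $\mathcal W$.

**Theorem 3.** Let $p\ge2$ and $0<\tau\le1/4$. There is an absolute constant $c>0$ such that
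$$\Gamma(p,\tau)\ge\begin{cases}\dfrac1p\big((p-1)\tau\big)^{-(p-1)}&\text{if }p\le1/(2\tau),\\[2mm]\exp\Big(\dfrac{c\log p}{\tau\log(1/\tau)}\Big)&\text{if }p>1/(2\tau).\end{cases}$$

Hence $\log\Gamma(p,\tau)$ equals $\min\{p,1/\tau\}$ up to factors polylogarithmic in $p/\tau$. For fixed $p$, the constant $\Gamma(p,\tau)$ has exact order $\tau^{-(p-1)}$.

## 4 Design of a Multiplicative Audit

We now search for the most unfair reweighting. Consider $f=R_1-R_2$. If $\rho_{12}\ge1$, the proof of Theorem 1 gives $\operatorname{osc}R_2\le18\operatorname{osc}f$. We can then try $O(1/\gamma)$ upper bounds on $R_2$ and maximize $R_1$ under each, with error $\gamma\operatorname{osc}f$. If $\rho_{12}$ is small, the rates can move far more than their difference, and we guess the marginals instead. The general algorithm combines the two kinds of guess.

### 4.1 Clustering the Ratios

Join $i$ and $j$ when $\rho_{ij}$ is below a threshold that depends only on $p$, and call the connected components *clusters*. Fix $v_0\in\mathcal W$, and subtract constants so that every ratio vanishes at $v_0$. For a cluster $C$, let $f_C=\sum_{i\in C}R_i$, and let $D_C$ be one of its denominators. The next lemma is a rigidity statement for clusters, and it assumes no separation.

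**Lemma 2.** There is a constant $\kappa=\kappa(p)$ with the following property. With $O(p^2)$ queries one can find the clusters, a number $0\le B\le\kappa\operatorname{osc}f$, and representations $f_C(w)=F_C(x_C(w),z_C(w))$ on $\mathcal W$ such that:

1. Each coordinate of $x_C$ and $z_C$ is a ratio with denominator $D_C$ and values in $[-1,1]$. The vector $x_C$ has at most $|C|-1$ coordinates.
2. $F_C(x,z)$ is affine in $z$ for each $x$.
3. When all coordinates lie in $[-1,1]$, we have $|F_C(x,z)|\le B$ and $|F_C(x,z)-F_C(x',z)|\le B\|x-x'\|_\infty$.

### 4.2 The Algorithm

> **Algorithm 1: Most Unfair Reweighting**
>
> **Input:** a sum $f$ of $p$ ratios, query access to $\mathcal W$, and $\gamma\in(0,1)$.
>
> 1. Apply Lemma 2 and single out one cluster $C_1$. Set $J=\lceil3p\kappa/\gamma\rceil$ and $\mathcal G=\{-1,-1+1/J,\dots,1\}$.
> 2. Enumerate the vectors $\xi_C$ with entries in $\mathcal G$, one per cluster, and the levels $t_C\in\mathcal G$ for $C\ne C_1$. For each choice, put $\tilde f_C(w)=F_C(\xi_C,z_C(w))$ and solve
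> $$\max_{w\in\mathcal W}\tilde f_{C_1}(w)\quad\text{s.t.}\quad\|x_C(w)-\xi_C\|_\infty\le1/J\ \ \forall C,\qquad\tilde f_C(w)\ge Bt_C\ \ \forall C\ne C_1.$$
>
> **Output:** the solution $\hat w$ with the largest value of $f$.

Each $\tilde f_C$ is a ratio with denominator $D_C$. After clearing denominators, each problem is a single query with at most $2(p-1)$ extra inequalities.

**Theorem 4.** For fixed $p$, Algorithm 1 makes $O(\gamma^{-(p-1)})$ queries and returns $\hat w\in\mathcal W$ with
$$f(\hat w)\ge\max_{\mathcal W}f-\gamma\operatorname{osc}f.$$
Consequently, a reweighting whose gap is at least $1-\gamma$ times the worst-case gap can be found with $O(|\mathcal A|^2/\gamma)$ queries for DP, and with $O(|\mathcal A|^4/\gamma^3)$ queries for EO. For rational data and a polytope $\mathcal W$ given by inequalities, the running time is polynomial in the input length and $1/\gamma$.

**Theorem 5.** Fix $p\ge2$. Any algorithm that meets the first guarantee of Theorem 4 with probability at least $2/3$ needs $\Omega(\gamma^{-(p-1)})$ queries in the worst case as $\gamma\to0$. This holds even when $n=2p$ and $\mathcal W$ is a polytope. With two groups, the multiplicative audit needs $\Omega(1/\gamma)$ queries for DP and $\Omega(1/\gamma^3)$ for EO.

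The hard instances use cell masses that are exponentially small in $1/\gamma$. Theorem 5 therefore concerns bounds that, like Theorem 4, do not depend on these masses.

## 5 Conclusion and Future Work

Once group proportions can vary, fairness on a convex set of reweightings nearly fixes the rates being compared. This also makes a multiplicative audit possible. Two quantitative questions remain. For fixed $\tau$, our bounds leave $\Gamma(p,\tau)$ between a polynomial and a quasi-polynomial in $p$. In addition, $\kappa(p)$ comes from a compactness argument, and a practical audit for general $p$ would need a good explicit value.

## A Appendix

### A.1 Proof of Lemma 1

We may assume $\sigma=\theta(v)-\theta(u)>0$. For $\lambda>0$, the point $w=u+\lambda v$ is a multiple of a point of $\mathcal W$, and
$$R_i(w)=(1-q_i)R_i(u)+q_iR_i(v),\qquad\frac{q_i}{1-q_i}=\lambda\frac{D_i(v)}{D_i(u)}.\tag{1}$$
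The odds of $q_1$ are $e^\sigma$ times those of $q_2$. Choose $\lambda$ so that these odds are $e^{\sigma/2}$ and $e^{-\sigma/2}$. Then $q_1-q_2=\tanh(\sigma/4)$. With $g=R_1-R_2$, equation (1) gives
$$g(w)-\big[(1-q_2)g(u)+q_2g(v)\big]=(q_1-q_2)\big(R_1(v)-R_1(u)\big).$$
The left side has absolute value at most $\operatorname{osc}g$. ∎

### A.2 Proof of Theorem 1

Number the ratios so that $\rho_{12}=L$, and let $V=\operatorname{osc}R_1$. We show that
$$V\le(2+\sqrt5)\coth(L/4)\operatorname{osc}(R_1-R_2).\tag{2}$$
Assume $V>0$ and put $m=\coth(L/4)\operatorname{osc}(R_1-R_2)/V$. We may also assume $m<1$. Since $\tanh$ is increasing and subadditive on $[0,\infty)$, the function
$$\mathsf d(u,v)=\coth(L/4)\tanh\big(|\theta(u)-\theta(v)|/4\big)$$
is a pseudometric on $\mathcal W$ with diameter one. Lemma 1 says that $\mathsf d(u,v)\,|R_1(u)-R_1(v)|\le mV$.

Let $u,u'$ be a maximizer and a minimizer of $R_1$. Then $\mathsf d(u,u')\le m$. Take $v,v'$ with $\mathsf d(v,v')=1$. The four distances between $\{u,u'\}$ and $\{v,v'\}$ sum to at least $2$. We may therefore assume that $\alpha=\mathsf d(u,v)$ and $\beta=\mathsf d(u',v)$ satisfy $\alpha+\beta\ge1$. Also $|\alpha-\beta|\le m<1$, so both are positive. Comparing $u$ and $u'$ through $v$ gives
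$$1\le m\Big(\frac1\alpha+\frac1\beta\Big)=\frac{4m(\alpha+\beta)}{(\alpha+\beta)^2-(\alpha-\beta)^2}\le\frac{4m}{1-m^2}.$$
Hence $m\ge\sqrt5-2$, which is (2).

Now $\operatorname{osc}(R_1-R_2)\le2\varepsilon$, and every ratio is within $\varepsilon$ of $R_1$. So all values lie in an interval of length $V+2\varepsilon\le11\varepsilon\coth(L/4)$.

For the lower bound, take one accepted and one rejected point in each of two groups. Let $V=2\varepsilon\coth(L/4)$, with $\varepsilon$ small enough that $V+\varepsilon\le1$. Choose $u$ with rates $(0,\varepsilon)$ and $v$ with rates $(V,V+\varepsilon)$, such that $\theta(v)-\theta(u)=L$. The segment $[u,v]$ has spread $L$. On it, (1) gives $R_1-R_2=-\varepsilon+V(q_1-q_2)$. Two probabilities whose log-odds differ by $L$ differ by at most $\tanh(L/4)$. So $|R_1-R_2|\le\varepsilon$ on the segment, while $\operatorname{osc}R_1=V$. ∎

### A.3 Proof of Theorem 2

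Both bounds increase with $p$, so it suffices to treat sums of exactly $p$ ratios. Write $\omega=\operatorname{osc}f$.

**The first bound.** We use two classical facts.

- If $\phi_1,\dots,\phi_p$ are functionals of norm one on a finite-dimensional real normed space, then some $x$ in the unit ball has $|\phi_j(x)|\ge1/p$ for all $j$ (Ball, 1991).
- If a polynomial $H$ has degree at most $p$, its coefficient of $t^p$ has absolute value at most $2^{2p-1}\max_{[0,1]}|H|$ (Chebyshev; see Borwein and Erdélyi, 1995).

Fix $i$ with $\operatorname{osc}R_i>0$. Subtract a constant from $R_i$ so that $|f|\le\omega/2$. Work on the convex set $K=\{w/D_i(w):w\in\mathcal W\}$, where $R_i=N_i$. For $j\ne i$, scale $(N_j,D_j)$ so that $\max_KD_j=1$. Then $D_j$ varies on $K$ by $1-e^{-\rho_{ij}}\ge\tau/2$.

Apply Ball's theorem in the span of $K-K$, with $K-K$ as unit ball. It gives $u,v\in K$ with
$$|N_i(v-u)|\ge\frac{\operatorname{osc}R_i}{p},\qquad|D_j(v-u)|\ge\frac{\tau}{2p}\quad(j\ne i).$$
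Along $u+t(v-u)$, the function $H=f\prod_{j\ne i}D_j$ is a polynomial bounded by $\omega/2$ on $[0,1]$. Only the term from $R_i$ has degree $p$, and its leading coefficient is $N_i(v-u)\prod_{j\ne i}D_j(v-u)$. Therefore
$$\frac{\operatorname{osc}R_i}{p}\Big(\frac{\tau}{2p}\Big)^{p-1}\le4^{p-1}\omega,$$
which is the first bound.

**The second bound.** Fix $v_0\in\mathcal W$ and define
$$\theta_j(v)=\log\frac{D_j(v)}{D_j(v_0)},\qquad\Delta_j(v)=R_j(v)-R_j(v_0),\qquad M=\max_{j,v}|\Delta_j(v)|.$$
We write $\operatorname{sinc}x=(\sin x)/x$. The first step is the deconvolution.

**Lemma 3.** Let $d\ge1$ be an integer, let $T\ge S\ge d$, and suppose that $\omega\le e^{-T}M$. Take any $v_1,\dots,v_d\in\mathcal W$, and set $\boldsymbol\theta_j=(\theta_j(v_k))_{k=1}^d$ and $\boldsymbol\Delta_j=(\Delta_j(v_k))_{k=1}^d$. Then for every $s\in\mathbb R^d$ with $\|s\|_1\le S$,
$$\Big|\sum_{j=1}^p(s\cdot\boldsymbol\Delta_j)\,e^{\mathrm is\cdot\boldsymbol\theta_j}\Big|\le\eta M,\qquad\text{where }\eta=p\,(4T)^{2d+2}e^{\pi S-T}.$$

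*Proof.* Let $\Lambda(t)=\log(1+\sum_ke^{t_k})$ for $t\in\mathbb R^d$. As in (1),
$$f\Big(v_0+\sum_ke^{t_k}v_k\Big)-f(v_0)=\sum_j\boldsymbol\Delta_j\cdot\nabla\Lambda(t+\boldsymbol\theta_j).\tag{3}$$
Since $\mathcal W$ is convex, the left side has absolute value at most $\omega$.

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, let $\mathbf e_0=-\sum_{k\ge1}\mathbf e_k$, and let $\partial_k$ be the derivative along $\mathbf e_k$. Direct differentiation gives
$$(-1)^d\,\partial_0\partial_1\cdots\partial_d\Lambda(t)=\psi_0(t):=\frac{d!\,e^{t_1+\dots+t_d}}{(1+\sum_ke^{t_k})^{d+1}}.$$
This is the density of $(\log(E_k/E_0))_{k=1}^d$, where $E_0,\dots,E_d$ are independent standard exponentials. Differentiating $\log\psi_0$ shows that $\sum_{k\ge1}|\partial_k\psi_0|\le(2d+1)\psi_0$.

Apply to (3) the $d+1$ difference quotients $\phi(t)\mapsto S\,[\phi(t)-\phi(t-\mathbf e_k/S)]$, for $k=0,\dots,d$. Each equals $\partial_k$ followed by averaging over a segment, and each multiplies the supremum norm by at most $2S$. We find that
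$$G(t):=\sum_j\boldsymbol\Delta_j\cdot\nabla\psi(t+\boldsymbol\theta_j)\quad\text{satisfies}\quad|G|\le(2S)^{d+1}\omega.$$
Here $\psi$ is the density of $Z=(X_k-X_0)_{k=1}^d$, where $X_k=\log E_k+U_k/S$ and the $U_k$ are independent and uniform on $[0,1]$. As an average of translates of $\psi_0$, it also satisfies $\sum_{k\ge1}|\partial_k\psi|\le(2d+1)\psi$.

Each $\log(E_k/E_0)$ is standard logistic, so $\Pr(\|Z\|_\infty>T+1)\le2de^{-T}$. Use the uniform bound on $G$ inside the $p$ cubes $\|t+\boldsymbol\theta_j\|_\infty\le T+1$, and the gradient bound outside them. This gives
$$\int|G|\le p(2T+2)^d(2S)^{d+1}\omega+2pd(2d+1)e^{-T}M\le p\,(8T^2)^{d+1}e^{-T}M.\tag{4}$$

On the other hand,
$$\int e^{-\mathrm is\cdot t}G(t)\,dt=\mathrm i\;\mathbb E\big[e^{-\mathrm is\cdot Z}\big]\sum_j(s\cdot\boldsymbol\Delta_j)e^{\mathrm is\cdot\boldsymbol\theta_j}.$$
Put $s_0=-\sum_{k\ge1}s_k$. Then $|s_k|\le S$ for all $k$, and $\sum_{k\ge0}|s_k|\le2S$. Euler's reflection formula gives $|\mathbb E\,E_0^{\mathrm ix}|^2=\pi x/\sinh(\pi x)\ge e^{-\pi|x|}$. Hence
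$$\big|\mathbb E\,e^{-\mathrm is\cdot Z}\big|\ge\prod_{k=0}^de^{-\pi|s_k|/2}\operatorname{sinc}\Big(\frac{s_k}{2S}\Big)\ge2^{-(d+1)}e^{-\pi S}.$$
Dividing (4) by this quantity proves the lemma. ∎

The second step isolates a single ratio. Set
$$d=\lceil\log_22p\rceil,\qquad m=d^2,\qquad b=8m/\tau,\qquad S=db,\qquad T=4S=32d^3/\tau.$$
Since $\operatorname{osc}R_j\le2M$, it suffices to derive a contradiction from $M>0$ and $\omega\le e^{-T}M$.

A *test* is a pair $(v,\phi)$ with $v\in\mathcal W$ and $\phi(x)=\int e^{\mathrm isx}\,d\mu(s)$, where $\mu$ is a complex measure on $[-b,b]$ of total variation at most one. In particular $|\phi|\le1$ and $|\phi'|\le b$. For a list $\Phi$ of at most $d$ tests $(v_k,\phi_k)$, define
$$\lambda_j(\Phi)=\frac{\partial}{\partial\alpha}\prod_k\phi_k\big(\theta_j(v_k)+\alpha\Delta_j(v_k)\big)\Big|_{\alpha=0}.$$
Integrate Lemma 3 against the product of the measures, padding short lists with zero frequencies. This gives
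$$\Big|\sum_j\lambda_j(\Phi)\Big|\le\eta M.\tag{5}$$

Say that $\Phi$ *removes* $j$ if one of its tests $(v,\phi)$ has $|\phi|\le2^{-m}$ and $|\phi'|\le b2^{-m}$ at $\theta_j(v)$. Otherwise $j$ *survives*. A removed index stays removed when tests are added. By the product rule, it satisfies
$$|\lambda_j(\Phi)|\le db\,2^{-m}M.\tag{6}$$
Let $\zeta=\eta+pdb\,2^{-m}$.

**Claim.** Let $0\le k\le d-1$. If $\Phi$ has at most $d-k$ tests and at most $2^k$ survivors, then $|\lambda_j(\Phi)|\le p^k\zeta M$ for all $j$.

For $k=0$ there is at most one survivor, and the claim follows from (5) and (6).

Let $k\ge1$, and let $I$ be the set of survivors, which by (6) we may assume is nonempty. For each $v\in\mathcal W$, fix a median $\operatorname{med}(v)$ of the numbers $\theta_j(v)$, $j\in I$. For $i\ne j$, the function $\theta_i-\theta_j$ has oscillation at least $\tau$, so its absolute value is at least $\tau/2$ somewhere. At that point, one of $\theta_i,\theta_j$ is at least $\tau/4$ from the median. Thus every $j\in I$, with at most one exception, has a point $v$ with $|\theta_j(v)-\operatorname{med}(v)|\ge\tau/4$.

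For such $j$ and $v$, add to $\Phi$ the test $(v,\phi)$ with
$$\phi(x)=\operatorname{sinc}^m\big(8(x-\theta_j(v))/\tau\big).$$
This is a valid test, since $\operatorname{sinc}$ is the characteristic function of the uniform distribution on $[-1,1]$. At $\theta_j(v)$ we have $\phi=1$ and $\phi'=0$, so $\lambda_j$ does not change.

At distance at least $\tau/4$ from $\theta_j(v)$, the bounds $|\operatorname{sinc}x|\le1/|x|$ and $|\operatorname{sinc}'x|\le1/2$ give $|\phi|\le2^{-m}$ and $|\phi'|\le b2^{-m}$. So the new test removes every survivor at or beyond the median, and these make up at least half of $I$. By induction, $|\lambda_j(\Phi)|\le p^{k-1}\zeta M$.

By (6), the same bound holds for the indices outside $I$. For the exceptional index, if there is one, (5) then gives the bound $\eta M+(p-1)p^{k-1}\zeta M\le p^k\zeta M$. This proves the claim.

Now choose $j$ and $v$ with $|\Delta_j(v)|=M$, and let $\Phi$ consist of the single test $(v,e^{\mathrm ibx})$. Then $|\lambda_j(\Phi)|=bM$. Since $p\le2^{d-1}$, the claim applies with $k=d-1$ and yields
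$$b\le p^{d-1}\eta+p^dd\,2^{-m}\,b\le p^{d-1}\eta+b/2.$$
We have $d\ge2$ and $S\ge8d^3\ge64$. Hence $d^2\le S/16$, $2d+2\le\frac32S^{1/3}$ and $\log(16S)\le\frac12S^{2/3}$. It follows that
$$\log(p^{d-1}\eta)\le d^2+(2d+2)\log(16S)-(4-\pi)S\le\Big(\frac1{16}+\frac34-4+\pi\Big)S<0.$$
So $b\le2$, which contradicts $b\ge32$. ∎

### A.4 Proof of Theorem 3

Take integers $m,d\ge1$ with $2m\tau\le1$. Consider the polytope of pairs $(x,z)$ with $x\in\mathbb R^d_+$, $\sum_kx_k\le1$ and $z\in[0,1]$. Let $\mathcal W$ be an affine copy of it inside a probability simplex, where affine functions become linear forms. For $g\in\{0,\dots,m\}^d$, define
$$D_g=1+2\tau\,g\cdot x,\qquad N_g=z\prod_k(-1)^{g_k}\binom m{g_k}.$$
All denominators lie in $[1,2]$ and equal $1$ at $x=0$. If $g_k\ne g'_k$, then $D_g$ and $D_{g'}$ differ by at least $2\tau$ at $x=\mathbf e_k$. So the sum $f$ of these $(m+1)^d$ ratios is $\tau$-separated.

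Using $1/D=\int_0^\infty e^{-tD}dt$ and the binomial theorem,
$$f=z\int_0^\infty e^{-t}\prod_k\big(1-e^{-2\tau tx_k}\big)^m\,dt.$$
Hence $0\le f\le1$. When $d=1$, also $f\le m!\,(2\tau)^m\le(2m\tau)^m$. Varying $z$ at $x=0$ shows that some ratio has oscillation at least $(2^m/(m+1))^d$.

For the first case, take $d=1$ and $m=p-1$. For the second, take $m=\lfloor1/(2\tau)\rfloor\ge2$ and $d=\lfloor\log p/\log(m+1)\rfloor\ge1$. Then $d\ge\log p/(2\log(m+1))$ and $\log(2^m/(m+1))\ge m/8$, which gives the bound. ∎

### A.5 Proof of Lemma 2

Let $\|P\|$ be the sum of the absolute values of the coefficients of a polynomial $P$. For $r\le2p$, call a compact convex set $K\subseteq[-1,1]^r$ *round* if it contains $0$ and the columns of an upper triangular matrix with unit diagonal. These matrices form a compact set, and no nonzero polynomial vanishes on a full-dimensional simplex. Hence there is $A=A(p)\ge1$ such that
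$$\max_K|P|\le\|P\|\le A\max_K|P|\tag{7}$$
for all round $K$ and all $P$ of degree at most $p$.

Choose the clustering threshold $\tau\in(0,1/(2Ap)]$ with $e^\tau$ rational. Maximizing each $D_j/D_i$ determines the spreads, and so the clusters. Fix a cluster $C$. Rescale the points of $\mathcal W$, including $v_0$, so that $D_C=1$. The rescaled set is convex.

**Coordinates.** We use a greedy construction in the spirit of barycentric spanners (Awerbuch and Kleinberg, 2004). Put $u_0=D_C$ and process the $2p$ forms $D_j,N_j$, starting with the denominators in $C$.

Suppose we have forms $u_0,\dots,u_{k-1}$ and points $v_0,\dots,v_{k-1}$ with $u_l(v_l)=1$, and $u_l(v_j)=0$ for $j<l$. From the next form, subtract the combination of $u_0,\dots,u_{k-1}$ that agrees with it at these points. Two queries maximize the absolute value of the remainder. If the maximum is zero, pass to the next form. Otherwise call the maximizer $v_k$, and let $u_k$ be the remainder divided by its value at $v_k$.

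At the end, the image $K$ of the rescaled set under $u=(u_1,\dots,u_r)$ is round, and every $N_j$ and $D_j$ is a known affine function of $u$. Write $u=(x,z)$, where $x$ collects the coordinates created by the denominators in $C$. There are at most $|C|-1$ of them, since $D_C$ creates none.

Scale each pair $(N_j,D_j)$ so that $\max_KD_j=1$. For $i\in C$, the spread between $D_i$ and $D_C$ is at most $p\tau$, so $|D_i-1|\le p\tau$ on $K$. By (7), $\|D_i-1\|\le1/2$. In particular, $D_i\ge1/2$ on the whole cube.

Putting the terms over common denominators, write
$$f_C=P/Q,\qquad f-f_C=P'/Q',\qquad Q=\prod_{i\in C}D_i,\qquad Q'=\prod_{j\notin C}D_j.$$
Then $F_C=P/Q$ has properties 1 and 2. On the cube we have $Q\ge2^{-p}$, $\|\nabla P\|_1\le p\|P\|$ and $\|\nabla\log Q\|_1\le p$. So property 3 holds with $B=p\,2^{p+1}\max\|P\|$, where the maximum is over clusters. It remains to show that $\|P\|=O_p(\operatorname{osc}f)$.

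**Bounding $P$.** Since $f(v_0)=0$ and $0<QQ'\le1$ on $K$, inequality (7) gives
$$\|PQ'+P'Q\|\le A\operatorname{osc}f.$$
It also gives $1\le\|D_j\|\le A$ for all $j$. For $i\in C$ and $j\notin C$ we have $\rho_{ij}\ge\tau$ and $\max_KD_j/D_i\ge1$. So for every real $t$,
$$\|D_j-tD_i\|\ge\tfrac12\max_K|D_j/D_i-t|\ge\tfrac14(1-e^{-\tau}).$$

Homogenize with $u_0$. These conditions confine the tuple of linear forms $(D_1,\dots,D_p)$ to a compact set that depends only on $p$, $r$ and $C$. Throughout that set, $Q$ and $Q'$ are coprime.

Consider the linear map $(Y,Y')\mapsto YQ'+Y'Q$ on pairs of homogeneous polynomials of degrees $|C|$ and $p-|C|$. By coprimality, its kernel is exactly the line spanned by $(Q,-Q')$. Its rank is thus constant on the compact set. Its smallest positive singular value is therefore continuous there, and bounded away from zero.

There are finitely many choices of $r$ and $C$ for each $p$. Hence $\|P-cQ\|=O_p(\operatorname{osc}f)$ for some real $c$. At $u=0$ we have $P=0$ and $Q\ge2^{-p}$, so $|c|=O_p(\operatorname{osc}f)$. Finally $\|Q\|\le(3/2)^p$, which gives $\|P\|=O_p(\operatorname{osc}f)$. ∎

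### A.6 Proof of Theorem 4

If there are $k$ clusters, the algorithm guesses at most $\sum_C(|C|-1)+(k-1)=p-1$ numbers. It therefore makes at most $(2J+1)^{p-1}+O(p^2)$ queries.

Let $w^*$ maximize $f$. Choose each $\xi_C$ within $1/J$ of $x_C(w^*)$, and then choose $t_C$ with $Bt_C\le\tilde f_C(w^*)\le Bt_C+B/J$. For this choice $w^*$ is feasible. The solution $w$ of that query thus satisfies $\tilde f_C(w)\ge\tilde f_C(w^*)-B/J$ for every cluster. At both $w$ and $w^*$, Lemma 2 gives $|f_C-\tilde f_C|\le B/J$. Summing over clusters,
$$f(w)\ge f(w^*)-3pB/J\ge f(w^*)-\gamma\operatorname{osc}f.$$

The DP gap is the maximum of at most $|\mathcal A|^2$ sums of two ratios. The EO gap is the maximum of at most $|\mathcal A|^4$ sums of four ratios. Both families are closed under negation, so the oscillation of each member is at most twice the worst-case gap. Run the algorithm on every member with parameter $\gamma/2$, and keep the output with the largest gap.

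For a rational polytope, every query is an LP. The preprocessing has $O_p(1)$ steps, so all numbers have length polynomial in the input length and $\log J$. ∎

### A.7 Proof of Theorem 5

We construct a hiding set in the sense of Kaibel and Weltge (2015). Take $p$ cells of two points each, with weights $N_i$ and $D_i-N_i$. Let $J$ be the largest integer below $1/(16p^2\gamma)$, and assume that $J\ge2$. Put $\theta_i=\log_{16}D_i$ and $\bar\theta=\frac1p\sum_i\theta_i$. Let $\mathcal C$ be the cone of nonnegative weights with all $D_i>0$ and
$$R_i\le\frac34+\frac{\bar\theta-\theta_i}{8J}\qquad(i=1,\dots,p).\tag{8}$$
Multiplying (8) by $D_i$ shows that $\mathcal C$ is convex, because $D_i\log(D_j/D_i)$ is concave. Summing (8) shows that $f\le3p/4$ on $\mathcal C$.

For $g\in\{0,\dots,J-1\}^{p-1}$, define a point $z_g$ as follows. Set $\theta_i=g_i$ for $i<p$, and $\theta_p=0$. Let (8) hold with equality for $i<p$, and let $R_p$ exceed its bound by $\beta=1/(32pJ)$. Then all rates lie in $[1/2,1]$, and $f(z_g)=3p/4+\beta$.

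For $g\ne g'$, the midpoint of $z_g$ and $z_{g'}$ lies in $\mathcal C$. Indeed, the constraints for $i<p$ hold by convexity. At the midpoint $D_p=1$, and $R_p$ is the average of its endpoint values. Each $\theta_i$ is at least the average of its endpoint values. Where $g_i\ne g_i'$, it exceeds that average by at least $\log_{16}(17/8)>1/4$. So the right side of the last constraint gains at least $1/(4p\cdot8J)=\beta$, as required.

Let $\mathcal K_0$ be the cone generated by these midpoints, and let $\mathcal K_g=\mathcal K_0+\mathbb R_+z_g$. Let $\mathcal W_0$ and $\mathcal W_g$ be their intersections with the simplex. On $\mathcal W_g$ all rates lie in $[1/2,1]$, so $\gamma\operatorname{osc}f\le\gamma p/2<\beta$. A correct output for $\mathcal W_g$ must therefore lie in $\mathcal W_g\setminus\mathcal W_0$.

*A convex subset of the simplex that misses $\mathcal W_0$ meets at most one $\mathcal W_g$.* Otherwise it contains points $u+sz_g$ and $u'+s'z_{g'}$, with $g\ne g'$, $u,u'\in\mathcal K_0$ and $s,s'>0$. Their convex combination
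$$\frac{s'u+su'+ss'(z_g+z_{g'})}{s+s'}$$
lies in $\mathcal W_0$, a contradiction.

Fix an oracle for $\mathcal W_0$. Let the oracle for $\mathcal W_g$ give the same answer whenever that answer is valid. The answer is invalid only if $\mathcal W_g$ contains a feasible point with a strictly better objective, or any feasible point when the answer was "infeasible". Among weights with positive denominators, such points form a convex set that misses $\mathcal W_0$. So each answer is invalid for at most one $g$.

Fix the random bits of an algorithm that makes at most $q$ queries, and run it on $\mathcal W_0$. For all but at most $q$ values of $g$, its run on $\mathcal W_g$ is identical. The common output lies in $\mathcal W_g\setminus\mathcal W_0$ for at most one $g$. Averaging over $g$ and the random bits gives $q+1\ge\frac23J^{p-1}$.

Finally, let $R_1$ be the acceptance rate of one group and $R_2$ the rejection rate of the other. For $p=2$ this gives $\delta^w_{DP}=f-1$. For $p=4$, doing the same within each label gives $\delta^w_{EO}=f/2-1$. In both cases a $(1-\gamma)$-approximation of the worst-case gap loses at most $\gamma p/2$ in $f$, so the same bound applies. ∎
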